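# On the Orientations for which Collocation Converges

Claude

*Autonomous unpublished manuscript*

**Summary.** — The empirical covariance function of a potential $T$ retains the size of each harmonic component of $T$ and forgets its direction, which we call its phase. It is also unchanged when $T$ is rotated with respect to the observations. We ask for which rotations the collocation solution built on this covariance converges. We work in the spherical approximation, with exact data and non-vanishing degree variances.

It is proved that there is a single set of phases, of probability one, such that for *all* degree variances and *all* complete sequences of observations the solution converges in norm for almost every orientation. For these phases the cubic mean of every estimation error over the rotation group is bounded by a fixed multiple of its quadratic mean. The exponent 3 cannot be increased for any potential.

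Some phases must be excluded. We construct a zonal potential, harmonic outside the origin, and a dense sequence of point observations for which the solution is unbounded in every orientation.

## 0. — INTRODUCTION

Collocation with a complete sequence of observations converges when the potential $T$ belongs to the Hilbert space of the kernel used (Krarup, 1969; Tscherning, 1978). When the kernel is the empirical covariance function of $T$, this hypothesis fails (Tscherning, 1977). For that case Sansò and Tscherning (1980, section 4) showed that the error tends to zero in the mean square over all rotations of $T$, and they deduced convergence for potentials smoothed by averaging over rotations. Sansò and Venuti (2011) obtained further convergence results in the stochastic interpretation, for potentials which continue down to a Bjerhammar sphere.

A mean over rotations leaves open what happens for the individual rotations. *If the unsmoothed potential is given an orientation at random, does the solution converge?* We know of no treatment of this question.

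Two classical arguments bear on it. The Rademacher–Menshov theorem gives a positive answer if the mean square error decreases fast enough, but completeness of the observations provides no rate. For a Gaussian potential and observations fixed in advance, collocation with the ensemble covariance is a martingale and converges almost surely. The exceptional potentials then depend on the observations, so this gives no potential which is good for all of them.

We find that the answer depends on the phases of $T$, which the covariance function does not record.

(1) For almost all phases, the functions $\alpha\mapsto L(U_\alpha T)$, where $U_\alpha$ is a rotation and $L$ any bounded functional, have equivalent $L^2$ and $L^3$ norms on the rotation group (Theorem (3.I)).

(2) For these phases every complete sequence of observations, even one chosen with full knowledge of $T$, gives convergence for almost every orientation (Theorem (4.I)). For large $\lambda$, the proportion of orientations in which an error exceeds $\lambda$ times its predicted standard deviation is, for the worst estimated quantity, exactly of order $\lambda^{-3}$ (Theorem (4.II)).

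(3) For zonal phases, suitable degree variances and suitable point observations, there is divergence in every orientation. The degree variances may decrease as fast as we like (Theorem (5.I)).

Statement (1) is an analogue of the theorem of Bourgain (1989) on random $\Lambda(p)$ sets; see also Talagrand (1995). The rotation group has no infinite $\Lambda(p)$ set of representations (Price, 1971), whereas (1) says that one random column from each representation spans a $\Lambda(3)$ space. Bourgain's theorem, which selects members of a uniformly bounded system, does not cover this situation. The closest estimates for orbits of a random vector are the restricted isometry bounds of Krahmer, Mendelson and Rauhut (2014) and of Gilles and Führ (2025). They contain logarithms of the dimension, which we cannot afford, since all degrees occur together. Section 2 prepares an estimate without such factors.

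## 1. — THE PRECISE FORMULATION OF THE ORIENTATION PROBLEM

*a*) — Let $\sigma$ be the unit sphere and $\Omega$ its exterior. Functions on $\sigma$ are identified with their harmonic extensions to $\Omega$, regular at infinity. We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $L^2(\sigma)$, with total area 1. Let $\mathcal H_n$ be the space of real spherical harmonics of degree $n$, of dimension $d_n=2n+1$. Throughout, $n\ge2$, and $c$ denotes positive absolute constants.

We fix $\rho_n>0$ with $\sum d_n\rho_n^2<\infty$. Let $H_K$ be the space of the $f=\sum f_n$, $f_n\in\mathcal H_n$, with

$$\|f\|_K^2=\sum\rho_n^{-2}|f_n|^2<\infty .$$

Its reproducing kernel is bounded, so convergence in $H_K$ implies uniform convergence in $\bar\Omega$. By a *potential* we mean

$$T=\sum_n\sigma_n\theta_n\in H_K,\qquad \sigma_n>0,\quad\theta_n\in\mathcal H_n,\quad|\theta_n|=1. \tag{1.1}$$

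The $\sigma_n^2$ are its degree variances and $\theta=(\theta_n)$ its *phases*. "Almost all phases" refers to the probability under which the $\theta_n$ are independent and uniform on their unit spheres. This is the law of the phases of an isotropic Gaussian field.

Let $G=SO(3)$, with Haar probability $d\alpha$ and norms $\|\cdot\|_p$, and put $U_\alpha f(x)=f(\alpha^{-1}x)$. For $v,w,v',w'\in\mathcal H_n$ we have Schur's relations

$$\int(v,U_\alpha w)(v',U_\alpha w')\,d\alpha=\frac{(v,v')(w,w')}{d_n}, \tag{1.2}$$

and functions of this kind belonging to different degrees are orthogonal. The empirical covariance function is

$$C(x,y)=\int U_\alpha T(x)\,U_\alpha T(y)\,d\alpha=\sum_n\sigma_n^2P_n(x\cdot y),\qquad x,y\in\sigma .$$

*b*) — The *observations* $L_1,L_2,\dots$ are linearly independent bounded functionals on $H_K$. They are *complete* if only $f=0$ is annihilated by all of them. The collocation operator is

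$$S_Nf(x)=\sum_{i,j\le N}L_iC(\cdot,x)\,\{L_iL_jC\}^{-1}\,L_jf, \tag{1.3}$$

where $\{\ \}^{-1}$ denotes the entries of the inverse matrix. The error in the orientation $\alpha$ is

$$e_N(\alpha)=U_\alpha T-S_NU_\alpha T .$$

For a bounded functional $L$ put $F_L(\alpha)=L(U_\alpha T)$, so that $LL'C=\int F_LF_{L'}$. By (1.2) the map $L\mapsto F_L$ is injective, and the inverse in (1.3) exists. If $\Pi_N$ is the orthogonal projector of $L^2(G)$ on the span of $F_{L_1},\dots,F_{L_N}$, then (1.3) says that

$$L(S_NU_\alpha T)=(\Pi_NF_L)(\alpha)\qquad\text{for every }\alpha. \tag{1.4}$$

The predicted errors, which depend only on $C$ and on the observations, are

$$E_N(L)=\|F_L-\Pi_NF_L\|_2,\qquad \mathcal E_N^2=\int\|e_N(\alpha)\|_K^2\,d\alpha=\sum_iE_N(\Lambda_i)^2 ,$$

where $\{\Lambda_i\}$ is an orthonormal basis of the dual of $H_K$.

For complete observations each $E_N(\Lambda_i)$ tends to zero, because $\|F_L\|_2\le\|L\|\,\|T\|_K$. Since $\sum\|F_{\Lambda_i}\|_2^2=\|T\|_K^2$, dominated convergence gives the known mean square result

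$$\mathcal E_N\to0. \tag{1.5}$$

Our problem is whether $e_N(\alpha)\to0$ for almost every $\alpha$.

*c*) — Whatever the degree variances, all the $F_L$ lie in the closed subspace $W_\theta$ of $L^2(G)$ consisting of the functions

$$F(\alpha)=\sum_n\sqrt{d_n}\,(v_n,U_\alpha\theta_n),\qquad v_n\in\mathcal H_n,\quad\|F\|_2^2=\sum|v_n|^2<\infty. \tag{1.6}$$

We define

$$\kappa(\theta)=\sup\{\|F\|_3:\ F\in W_\theta,\ \|F\|_2\le1\}. \tag{1.7}$$

By Fatou's lemma finite sums suffice in (1.7). Hence $\kappa$ is lower semicontinuous, and in particular measurable. Our first aim is to show that it is almost surely finite.

## 2. — APPROXIMATION OF DENSITIES ON THE ROTATION GROUP

We shall estimate $\kappa$ by testing (1.6) against densities on $G$. In this section we construct a countable family which approximates all bounded densities. The phases play no part in the construction.

Let $\pi_n(\alpha)$ be the restriction of $U_\alpha$ to $\mathcal H_n$, and put

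$$\pi_n(\chi)=\int\chi(\alpha)\pi_n(\alpha)\,d\alpha,\qquad\|\chi\|_*=\sup_n\|\pi_n(\chi)\| .$$

Here $\|\cdot\|$ is the operator norm, and $\|\cdot\|_{HS}$ will be the Hilbert–Schmidt norm. Note that $\pi_n(1)=0$.

For $M\ge8$ let $\mathcal P_M$ be the set of probability densities on $G$ bounded by $M$. For $\mu\in\mathcal P_M$ we have, using (1.2) and Bessel's inequality,

$$\|\pi_n(\mu)\|\le1,\qquad\sum_nd_n\|\pi_n(\mu)\|_{HS}^2\le M. \tag{2.1}$$

We need two published inequalities. Let $X$ be a sum of independent, centred, symmetric $D\times D$ random matrices, each of norm at most $R$. Suppose that $\|\mathbb EX^2\|\le w^2$, and that the $D^2\times D^2$ covariance matrix of the entries of $X$ has norm at most $v^2$. Then, for $y,u>0$,

$$\mathbb P(\|X\|>y)\le2D\exp\Big(-\frac{y^2/2}{w^2+Ry/3}\Big), \tag{2.2}$$

$$\mathbb P\Big(\|X\|>2w+c\big[(vw)^{1/2}(\log D)^{3/4}+vu^{1/2}+R^{1/3}(wu)^{2/3}+Ru\big]\Big)\le2De^{-u}. \tag{2.3}$$

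The first is the matrix Bernstein inequality (Tropp, 2012). The second is the sharp concentration theorem of Brailovskaya and van Handel (2024, section 2.3), combined with the bounds $\|X_{\rm free}\|\le2\sigma(X)$ and $\sigma_*(X)\le v(X)$ recalled there.

The first step is Maurey's empirical method. Thanks to (2.3), the logarithm which appears is that of $M$ and not that of the degree.

**Lemma 1** — *There is an absolute constant $A\ge1$ with the following property. Let $\mu\in\mathcal P_M$, $0<t\le1$ and $k=k(t)=\lceil At^{-2}\log M\rceil$. If $\xi_1,\dots,\xi_k$ are independent with density $\mu$, then with probability at least $1/2$*

$$\Big\|\frac1k\sum_i\pi_n(\xi_i)-\pi_n(\mu)\Big\|\le t\qquad\text{for all $n$ with }d_n\le M/t^2. \tag{2.4}$$

*Proof.* Fix such an $n$, write $d=d_n$, and put

$$Y=\sum_i\big(\pi_n(\xi_i)-\pi_n(\mu)\big),\qquad X=\begin{pmatrix}0&Y\\Y^t&0\end{pmatrix}.$$

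Then $\|X\|=\|Y\|$, and we may take $D=2d$, $R=2$, $w^2=k$. By (1.2), the variance of $\operatorname{Tr}(BY)$ is at most $kM\|B\|_{HS}^2/d$ for every matrix $B$. We may therefore take $v^2=2kM/d$.

If $d\le M^2$, then (2.2) gives

$$\mathbb P(\|Y\|>kt)\le4d\,e^{-0.3kt^2}\le4M^{2-0.3A}.$$

There are at most $M^2$ such degrees, so their total contribution is below $1/4$ for large $A$.

If $d>M^2$, then $v^2\le2kd^{-1/2}$ and $k\ge t^{-2}\ge d/M\ge d^{1/2}$. With $u=6\log d$ the threshold in (2.3) is therefore at most $c\sqrt k$, which is at most $kt$ for large $A$. The exceptional probabilities are at most $4d^{-5}$, and their sum is below $1/4$. q.e.d.

Let $I(\mu|\nu)=\int\mu\log(\mu/\nu)$ be the relative entropy and put $I(\mu)=I(\mu|1)$. On $\mathcal P_M$ we have $0\le I(\mu)\le\log M$. The next step is Fano's argument, cf. Yang and Barron (1999).

**Lemma 2** — *Let $\nu\in\mathcal P_M$, $b>0$ and $0<t\le1$. A subset of $\{\mu\in\mathcal P_M: I(\mu|\nu)\le b/k(t)\}$ whose mutual $\|\cdot\|_*$-distances exceed $2t$ has at most $4e^{2b}$ elements.*

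*Proof.* For the degrees omitted in (2.4) we have $\|\pi_n(\mu)\|\le t$ by (2.1). Hence the subsets of $G^k$ defined by (2.4) for the different $\mu$ are disjoint.

Let $p\ge1/2$ and $q$ be the probabilities of one of these subsets under $\mu^{\otimes k}$ and $\nu^{\otimes k}$. Relative entropy decreases on passing to a partition into two sets, so

$$b\ge kI(\mu|\nu)\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\ge\frac12\log\frac1q-\log2 .$$

Thus $q\ge e^{-2b}/4$, and these numbers $q$ have sum at most 1. q.e.d.

We now use all the scales $t_j=2^{-j}$ together. Each scale will be charged only an increment of entropy, so that the charges can be summed. This use of convexity follows the idea of Talagrand (1995) and van Handel (2018).

**Lemma 3** — *There is a countable family $\mathcal N_M$ of elements of $\mathcal P_M$, repetitions being allowed, with weights $\ell(\nu)\ge0$, such that*

$$\sum_{\nu\in\mathcal N_M}e^{-\ell(\nu)}\le1, \tag{2.5}$$

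*and such that for every $\mu\in\mathcal P_M$ there are $\nu_1,\nu_2,\dots\in\mathcal N_M$ with*

$$\|\mu-\nu_j\|_*\le t_j,\qquad\sum_{j\ge1}t_j^2\,\ell(\nu_j)\le c\log^2M. \tag{2.6}$$

*Proof.* The balls $\mathcal B(\nu,t)=\{\mu\in\mathcal P_M:\|\mu-\nu\|_*\le t\}$ are convex and weakly compact in $L^2(G)$. The functional $I$ is convex and $L^2$-continuous on them, so it attains its minimum. If $\nu^\circ$ minimizes $I$ on a convex set of densities, every $\mu$ in that set satisfies

$$I(\mu|\nu^\circ)\le I(\mu)-I(\nu^\circ) \tag{2.7}$$

(Csiszár, 1975, Theorem 2.2).

We build a tree whose root, at level 0, is the density 1 with weight 0. Let $\nu$ be a node at level $j-1$, let $\nu^\circ$ minimize $I$ on $\mathcal B(\nu,t_{j-2})$, and put $k_j=k(t_{j+2})$. For each integer $b\ge1$ choose a maximal subset of

$$\{\mu\in\mathcal P_M:\ I(\mu|\nu^\circ)\le b/k_j\}$$

with mutual distances greater than $t_{j+1}$. Its elements become children of $\nu$, with weight $\ell(\nu)+3b+3$.

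By Lemma 2, the sum of $e^{-\ell}$ over all children of $\nu$ is at most

$$e^{-\ell(\nu)}\sum_{b\ge1}4e^{-b-3}\le\tfrac12e^{-\ell(\nu)} .$$

So (2.5) holds for the family $\mathcal N_M$ of all nodes other than the root.

Given $\mu$, let $\eta_i$ be the minimum of $I$ on $\mathcal B(\mu,t_i)$, $i\in\mathbb Z$, and put $\Delta_j=\eta_{j+1}-\eta_{j-3}$. The $\eta_i$ are non-decreasing and lie in $[0,\log M]$, whence

$$\sum_{j\ge1}\Delta_j\le4\log M .$$

The root $\nu_0$ is within $t_0$ of $\mu$. Suppose that $\nu_{j-1}$, at level $j-1$, is within $t_{j-1}$ of $\mu$. Then

$$\mathcal B(\mu,t_{j+1})\subset\mathcal B(\nu_{j-1},t_{j-2})\subset\mathcal B(\mu,t_{j-3}).$$

If $\mu'$ minimizes $I$ on the first ball, (2.7) gives $I(\mu'|\nu_{j-1}^\circ)\le\Delta_j$. By maximality, some child $\nu_j$ with $b=\lfloor k_j\Delta_j\rfloor+1$ is within $t_{j+1}$ of $\mu'$, hence within $t_j$ of $\mu$.

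For this sequence $\ell(\nu_j)\le\sum_{i=1}^j(3k_i\Delta_i+6)$. Since $t_i^2k_i\le c\log M$, we obtain

$$\sum_{j\ge1}t_j^2\ell(\nu_j)\le\frac43\sum_{i\ge1}t_i^2(3k_i\Delta_i+6)\le c\log^2M .\qquad\text{q.e.d.}$$

## 3. — THE CUBIC MEAN INEQUALITY FOR ALMOST ALL PHASES

For a bounded function $\chi$ on $G$ put

$$x_n(\chi)=\sqrt{d_n}\,|\pi_n(\chi)\theta_n|,\qquad h_n(\chi)=\|\pi_n(\chi)\|_{HS}.$$

For $F$ as in (1.6),

$$\Big|\int\chi F\,d\alpha\Big|\le\|F\|_2\Big(\sum_nx_n(\chi)^2\Big)^{1/2}. \tag{3.1}$$

For fixed $\chi$ the mean of $x_n^2$ over the phases is $h_n^2$. We must find how much larger $x_n$ can be when $\chi$ is adapted to the phases.

**Lemma 4** — *Let $u\ge1$. Outside a set of phases of probability at most $2e^{-u}$, for all integers $m\ge1$ and all $\mu\in\mathcal P_{8^m}$ there are numbers $r_n(\mu)\ge0$ with*

$$x_n(\mu)\le4h_n(\mu)+r_n(\mu),\qquad\sum_nr_n(\mu)^2\le c\,m\,u^{1/2}\,8^{m/2}. \tag{3.2}$$

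*Proof.* A 1-Lipschitz function on the unit sphere of $\mathbb R^d$ exceeds its mean by $r$ with probability at most $e^{-(d-2)r^2/2}$ (Ledoux, 2001, chapter 2). For an operator $B$ on $\mathcal H_n$ put

$$\zeta_B=\frac{\big(\sqrt{d_n}\,|B\theta_n|-\|B\|_{HS}\big)_+}{\|B\|},\qquad\psi_B=\Big(\frac{\zeta_B^2}8-2\log d_n\Big)_+ ,$$

with $\zeta_0=0$. The mean of $\sqrt{d_n}\,|B\theta_n|$ is at most $\|B\|_{HS}$, so $\mathbb P(\zeta_B>z)\le e^{-z^2/4}$. Hence $\mathbb P(\psi_B>y)\le d_n^{-4}e^{-2y}$ for $y\ge0$, and

$$\mathbb E\,e^{\psi_B}\le1+d_n^{-4}.$$

For a node $\nu$ at level $j$ of the tree $\mathcal N_{8^m}$, let $B_n(\nu)$ be obtained from $\pi_n(\nu)$ by replacing each singular value $s$ with $(s-t_j)_+$. Put $\Psi(\nu)=\sum_n\psi_{B_n(\nu)}$. Independence of the phases gives $\mathbb Ee^{\Psi(\nu)}\le\prod(1+d_n^{-4})\le2$. By (2.5) the variable

$$\sum_{m\ge1}2^{-m}\sum_{\nu\in\mathcal N_{8^m}}e^{\Psi(\nu)-\ell(\nu)}$$

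has mean at most 2. So, outside a set of probability at most $2e^{-u}$,

$$\Psi(\nu)\le\ell(\nu)+m+u\qquad\text{for all $m$ and all }\nu\in\mathcal N_{8^m}. \tag{3.3}$$

The rest of the proof is deterministic. Assume (3.3), let $M=8^m$ and $\mu\in\mathcal P_M$, and take $\nu_j$ from Lemma 3. We omit the argument $\mu$ and write $s_n=\|\pi_n(\mu)\|$. Put $r_n=x_n$ if $x_n>4h_n$, and $r_n=0$ otherwise. Call $n$ *exceptional* if

$$x_n>4h_n\qquad\text{and}\qquad x_n^2>512\,s_n^2\log d_n .$$

The other degrees contribute at most $512\sum s_n^2\log d_n$ to $\sum r_n^2$. Using the first part of (2.1) for $d_n\le\sqrt M$ and the second for $d_n>\sqrt M$, we get

$$\sum_ns_n^2\log d_n\le2\sqrt M\log M. \tag{3.4}$$

Now let $n$ be exceptional. Put $y_n=x_n/\sqrt{d_n}\in(0,1]$, define $j\ge2$ by $4t_j\le y_n<8t_j$, and let $B=B_n(\nu_j)$. Then $\|B-\pi_n(\mu)\|\le2t_j\le y_n/2$, so that

$$\sqrt{d_n}\,|B\theta_n|\ge x_n/2 .$$

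By Weyl's inequality the singular values of $\pi_n(\nu_j)$ exceed those of $\pi_n(\mu)$ by at most $t_j$. Hence $\|B\|\le s_n$ and $\|B\|_{HS}\le h_n<x_n/4$. It follows that $\zeta_B\ge x_n/(4s_n)$, and then $\psi_B\ge x_n^2/(256s_n^2)$.

Grouping the exceptional degrees according to $j$, and using (3.3) and (2.6), we find

$$\sum_{\rm exc.}\frac{x_n^2y_n^2}{s_n^2}\le2^{14}\sum_jt_j^2\,\Psi(\nu_j)\le c\,m^2u .$$

Finally $x_n^2=(x_ny_n/s_n)(\sqrt{d_n}\,s_n)$, so Schwarz's inequality and (2.1) give

$$\sum_{\rm exc.}x_n^2\le c\,m\,u^{1/2}\sqrt M .$$

Together with (3.4) this proves (3.2). q.e.d.

We can now prove the main inequality.

**Theorem (3.I)** — *For almost all phases $\kappa(\theta)<\infty$. More precisely, there is an absolute constant $c$ such that*

$$\mathbb P\big(\kappa(\theta)>c\lambda\big)\le2e^{-\lambda^4},\qquad\lambda\ge1 .$$

*Proof.* Assume (3.2) with $u=\lambda^4$. By (3.1) and duality it suffices to show that

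$$\Big(\sum_nx_n(\chi)^2\Big)^{1/2}\le c\lambda\|\chi\|_{3/2} \tag{3.5}$$

for bounded $\chi\ge0$. We use the decomposition by levels familiar from Sobolev inequalities.

Let $\chi^*$ be the decreasing rearrangement of $\chi$. Put $b_0=0$ and, for $m\ge1$,

$$b_m=\chi^*(8^{-m}),\qquad a_m=4^{-m}b_m,\qquad\chi_m=\min(\chi,b_m)-\min(\chi,b_{m-1}).$$

Then $\chi=\sum\chi_m$ and $\sum a_m^{3/2}\le\frac87\|\chi\|_{3/2}^{3/2}$. In particular $\|a\|_{\ell^2}\le c\|\chi\|_{3/2}$.

The function $\chi_m$ lies between 0 and $b_m$ and vanishes outside a set of measure at most $8^{1-m}$. If $b_m>0$, the quotient $\chi_m/(8^{1-m}b_m)$ is bounded by $8^{m-1}$ and has integral at most 1. Adding a constant turns it into a density $\mu_m\in\mathcal P_{8^m}$. If $b_m=0$, take $\mu_m=1$. Since $\pi_n(1)=0$,

$$x_n(\chi)\le8\sum_m2^{-m}a_m\big[4h_n(\mu_m)+r_n(\mu_m)\big]. \tag{3.6}$$

By (3.2), the terms in $r_n$ contribute to the $\ell^2$ norm of (3.6) at most

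$$c\lambda\sum_ma_m\,m^{1/2}\,2^{-m/4}\le c\lambda\|a\|_{\ell^2}.$$

For the terms in $h_n$, consider a block $2^l\le n<2^{l+1}$. By (2.1),

$$\sum_{\rm block}h_n(\mu_m)^2\le\min\big(4^{l+1},\,2^{-l}8^m\big).$$

Their $\ell^2$ norm on the block is therefore at most $c\sum_ma_m2^{-|l-m|/2}$. By Young's inequality the $\ell^2$ norm of these numbers with respect to $l$ is at most $c\|a\|_{\ell^2}$. This proves (3.5). q.e.d.

## 4. — A CONVERGENCE THEOREM FOR ALMOST ALL ORIENTATIONS

The condition $\kappa(\theta)<\infty$ involves neither the degree variances nor the observations. By Theorem (3.I), one set of phases of probability one therefore serves for all of them in the next theorem.

**Theorem (4.I)** — *Let $T$ be a potential (1.1) with $\kappa(\theta)<\infty$. For every sequence of observations and every $N$,*

$$\Big(\int\sup_{N'\ge N}\|e_{N'}(\alpha)\|_K^3\,d\alpha\Big)^{1/3}\le c\,\kappa(\theta)\,\mathcal E_N. \tag{4.1}$$

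*If the observations are complete, then for almost every $\alpha$ we have $S_NU_\alpha T\to U_\alpha T$ strongly in $H_K$, and hence uniformly in $\bar\Omega$.*

*Proof.* We use the following case of the theorem of Christ and Kiselev (2001, Theorem 1.1). If functions $\varphi_r$ satisfy $\|\sum a_r\varphi_r\|_3\le\kappa\|a\|_{\ell^2}$ for all $a$, then

$$\Big\|\sup_N\Big|\sum_{r\le N}a_r\varphi_r\Big|\,\Big\|_3\le c\kappa\|a\|_{\ell^2}.$$

Let $\varphi_r\in W_\theta$ be obtained by orthonormalizing the $F_{L_r}$. For any $L$ the function $F=F_L-\Pi_NF_L$ belongs to $W_\theta$, and by (1.4) we have $Le_{N'}=F-\Pi_{N'}F$ for $N'\ge N$. Consequently

$$\Big\|\sup_{N'\ge N}|Le_{N'}|\,\Big\|_3\le c\kappa\,E_N(L).$$

Now

$$\sup_{N'\ge N}\|e_{N'}\|_K^2\le\sum_i\sup_{N'\ge N}|\Lambda_ie_{N'}|^2,$$

and the triangle inequality in $L^{3/2}(G)$ gives (4.1).

The supremum in (4.1) decreases with $N$. For complete observations its limit vanishes almost everywhere by (1.5). q.e.d.

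We next determine how reliable the predicted errors are. Put

$$\tau_N(\lambda)=\sup_L\ \operatorname{mes}\{\alpha:\ |Le_N(\alpha)|>\lambda E_N(L)\},$$

the supremum being over all bounded functionals. Chebyshev's inequality gives $\tau_N(\lambda)\le\lambda^{-2}$, while a Gaussian model would suggest a decay like $e^{-\lambda^2/2}$.

**Theorem (4.II)** — *For every potential and every finite set of $N$ observations,*

$$c^{-1}\lambda^{-3}\le\tau_N(\lambda)\le\kappa(\theta)^3\lambda^{-3}.$$

*The upper bound holds for all $\lambda>0$. The lower bound holds for all $\lambda$ beyond a value depending on the potential and the observations. In particular there are no phases for which Theorem (3.I) holds with an exponent larger than 3 in (1.7).*

*Proof.* The upper bound is Markov's inequality, since $Le_N\in W_\theta$.

For the lower bound let $J\ge2$ and $L=\sum_{n\le J}d_n\sigma_n^{-1}(\theta_n,\cdot)$. Then

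$$F_L(\alpha)=\sum_{n\le J}d_n(\theta_n,U_\alpha\theta_n),\qquad\|F_L\|_2^2=D:=\sum_{n\le J}d_n\ge J^2. \tag{4.2}$$

If $\alpha$ has rotation angle $\beta$, the eigenvalues of $\pi_n(\alpha)$ are $e^{im\beta}$, $|m|\le n$. For $\beta\le1/J$ we therefore have $F_L(\alpha)\ge D/2$. These rotations form a set of measure at least $c^{-1}J^{-3}$.

Let $\gamma^2=\max_\alpha\sum_{r\le N}\varphi_r(\alpha)^2$, with $\varphi_r$ as above. Then $|\Pi_NF_L|\le\gamma\sqrt D$, while $E_N(L)\le\sqrt D$. For $\lambda>\max(1,\gamma)$ and $J=\lceil4\lambda\rceil$ we obtain, on the set just described,

$$|Le_N|\ge\big(\tfrac12\sqrt D-\gamma\big)\sqrt D>\lambda E_N(L).\qquad\text{q.e.d.}$$

REMARK 1 — The degree variances need not be known exactly. Suppose that we use the covariance of $T'=\sum\sigma_n'\theta_n\in H_K$, with $\sigma'_n\ge\sigma_n$. The errors $Le_N$ for $T$ are obtained from those for $T'$ by the contraction of $W_\theta$ which multiplies $v_n$ by $\sigma_n/\sigma'_n$. Applying the same proof to the images of the $\varphi_r$, we see that Theorem (4.I) remains true, with $\mathcal E_N$ computed from the covariance used.

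REMARK 2 — For no potential can "almost every $\alpha$" in Theorem (4.I) be replaced by "every $\alpha$". Given $L_1,\dots,L_N$, take $L$ of norm 1 outside their span and put $F=F_L-\Pi_NF_L\ne0$. Subtract from (4.2) its projection on the span of $F,F_{L_1},\dots,F_{L_N}$, and rescale the result to a function $F'$ with $\|F'\|_2=\|F\|_2$. Its value at the identity tends to infinity with $J$.

Choose $L_{N+1}$ so that $F_{L_{N+1}}=F+F'$. Then

$$\Pi_{N+1}F_L=\Pi_NF_L+\tfrac12(F+F'),$$

so $\|S_{N+1}T\|_K$ can be made as large as we wish. Alternating this step with the members of a complete sequence, and omitting redundant ones, we obtain complete observations for which $S_NT$ is unbounded.

## 5. — A POTENTIAL FOR WHICH EVERY ORIENTATION GIVES DIVERGENCE

It remains to show that a condition on the phases is needed, even for very smooth potentials and for point observations.

Let $\mathbf i_1,\mathbf i_2,\mathbf i_3$ be the coordinate vectors and put $Z_n(x)=\sqrt{d_n}\,P_n(\mathbf i_3\cdot x)$. Let $|f|_s$ be the quadratic mean of $f$ on the concentric sphere of radius $s\ge1$; it decreases with $s$. We shall use (1.3) and (1.4) also when some $\sigma_n$ vanish, provided that the matrix in (1.3) is non-singular.

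The construction turns the collocation solution into a rearranged trigonometric sum. We use the theorem of Olevskii and Ul'yanov, which extends that of Kolmogorov and Zahorski: for every complete orthonormal system on an interval, some series with square summable coefficients diverges almost everywhere after a rearrangement (Olevskii, 1975, chapter III).

**Lemma 5** — *For every $B>0$ there is a finite list of distinct positive integers $k_j$, numbers $\delta_j\in\{0,1\}$ and real $a_j$ with $\sum a_j^2\le1$, such that*

$$\max_r\Big|\sum_{j\le r}a_j\sin(\phi+k_j\xi+\delta_j\omega)\Big|\ge B \tag{5.1}$$

*for all real $\phi,\xi$ and all $\omega$ with $1/4\le|\omega|\le1$.*

*Proof.* Fix $B',\eta>0$ and take a rearranged cosine series with square summable coefficients which diverges almost everywhere on $[0,\pi]$. Its oscillation exceeds a fixed positive number outside a set of measure less than $\eta/2$, while the coefficients of its tails tend to zero in $\ell^2$. A sufficiently long section of a remote tail, after rescaling, therefore has $\sum a_j^2\le1$, and its largest partial sum exceeds $B'$ in modulus outside a closed set of measure less than $\eta$.

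If $\eta$ is small, there is a second cosine polynomial, also with $\sum a_j^2\le1$, which exceeds $B'$ on this closed set. To obtain it, approximate uniformly a continuous function of small $L^2$ norm which equals $2B'$ there.

Replace $\cos k\xi$ by $e^{ik\xi}$ in both polynomials, translate the frequencies of each so that all are positive and distinct, and join the two lists. Now $\sum a_j^2\le2$, and for every real $\xi$ some sum $g$ of consecutive terms $a_je^{ik_j\xi}$ has $|g|>B'$.

Let $k^*=\max k_j$. Write the list three times, with $(k_j,0)$, $(k_j+k^*,0)$ and $(k_j+2k^*,1)$ in the place of $(k_j,\delta_j)$. The three sums of terms of (5.1) corresponding to $g$ are $|g|\sin\psi_i$, $i=1,2,3$, where

$$\psi_1-2\psi_2+\psi_3=\omega .$$

The distance from $\psi$ to $\pi\mathbb Z$ is at most $\frac\pi2|\sin\psi|$, and that of $\omega$ is at least $1/4$. Hence $\max|\sin\psi_i|\ge1/(8\pi)$, and some partial sum has modulus at least $B'/(16\pi)$. It remains to divide the coefficients by $\sqrt6$ and to take $B'$ large. q.e.d.

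**Lemma 6** — *Let $V=\mathcal H_2\oplus\dots\oplus\mathcal H_{n_0}$, and let $T^0\in V$ have a non-zero component in each of these degrees. Let $x_1,\dots,x_q\in\sigma$, $q=\dim V-1$, be points whose evaluations are independent on $V$, and let $p\ne0$ be an element of $V$ vanishing at all of them. Suppose that at one of these points, $Q$, the surface gradient of $p$ is not zero, and let $\mathbf t$ be a unit tangent at $Q$ to the curve $p=0$.*

*Then for every $s\ge1$ there is $n>n_0$ with the following property. For all sufficiently small $\varepsilon>0$, finitely many points can be appended to the list so that, for $T=T^0+\varepsilon Z_n$, the covariance matrix of the points is non-singular and*

$$\max_N|S_NU_\alpha T|_s>s\qquad\text{whenever }|\alpha\mathbf i_3\cdot\mathbf t|\ge1/4. \tag{5.2}$$

*Proof.* I – *The estimated quantity.* Let $S^0f=\sum_{i\le q}f(x_i)\lambda_i$ be the collocation operator of $T^0$. The $\lambda_i$ belong to $V$, and $\lambda_i$ equals 1 at $x_i$ and 0 at the other points. There is a functional $L\neq0$ on $V$ such that

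$$f-S^0f=(Lf)\,p,\qquad f\in V .$$

We extend $L$ by zero on the higher degrees. Put $Y(\alpha)=L(U_\alpha T^0)$ and scale $p$ so that $\|Y\|_2=1$. Since $Y(\alpha)p$ is the collocation error for $T^0$, the function $Y$ is orthogonal to all the $U_\alpha T^0(x_i)$.

Choose $\beta$ such that $|Lf|\le\beta|f|_s$ for all $f$. Apply Lemma 5 with $B$ so large that

$$\tfrac12(B/5-1)-\max|Y|>\beta s. \tag{5.3}$$

II – *The new points.* Let $\gamma$ be the arc length parametrization of the curve $p=0$, with $\gamma(0)=Q$ and $\gamma'(0)=\mathbf t$. For large $h$, and then large $n$, put

$$z_j^\pm=k_jh+\delta_j\pm\tfrac12,\qquad y_j^\pm=\gamma(z_j^\pm/n).$$

For $y\in\sigma$ define

$$R_y(\alpha)=U_\alpha Z_n(y)-\sum_i\lambda_i(y)\,U_\alpha Z_n(x_i).$$

The $\lambda_i$ are smooth and $\max|Z_n|=\sqrt{d_n}$. Hence, for fixed $z$ and uniformly in $\alpha$,

$$R_{\gamma(z/n)}(\alpha)=U_\alpha Z_n(\gamma(z/n))-U_\alpha Z_n(Q)+O(n^{-1/2}). \tag{5.4}$$

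For each $r$ let $R^{(r)}$ be the vector of the $2r$ functions $R_{y_j^\pm}$, $j\le r$, and let $\Sigma_r$ be their Gram matrix in $L^2(G)$. The covariance function of $Z_n$ is $P_n(x\cdot y)$. By the Mehler–Heine formula, $P_n(\cos(z/n))\to J_0(z)$ locally uniformly (Szegő, 1975, Theorem 8.1.1). So, as $n\to\infty$, the entry of $\Sigma_r$ belonging to $z,z'$ tends to

$$J_0(z-z')-J_0(z)-J_0(z')+1 .$$

As $h\to\infty$, this limit matrix tends in turn to the sum of the matrix with all entries 1 and the block diagonal matrix with blocks

$$\begin{pmatrix}1&J_0(1)\\J_0(1)&1\end{pmatrix},\qquad J_0(1)=0.765\ldots$$

This sum is positive definite.

Let $g^{(r)}$ have the components $g_j^\pm=\pm(1-J_0(1))a_j$, $j\le r$, and put $w^{(r)}=\Sigma_r^{-1}g^{(r)}$. In the iterated limit $w^{(r)}$ tends to the vector with components $\pm a_j$, because these have sum zero. In particular, for large $h$ and then large $n$, $\Sigma_r$ is positive definite and

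$$0\le w^{(r)}\cdot g^{(r)}\le1. \tag{5.5}$$

III – *The large partial sums.* Suppose that $|\alpha\mathbf i_3\cdot\mathbf t|\ge1/4$. Let $\vartheta(t)$ be the angle between $\alpha\mathbf i_3$ and $\gamma(t)$, and put $\omega=\vartheta'(0)$. Then $\sin\vartheta(0)\ge|\alpha\mathbf i_3\cdot\mathbf t|$ and $\omega\sin\vartheta(0)=-\alpha\mathbf i_3\cdot\mathbf t$, so that $1/4\le|\omega|\le1$.

Laplace's formula (Szegő, 1975, Theorem 8.21.2) states that, uniformly away from the poles,

$$\sqrt{d_n}\,P_n(\cos\vartheta)=\frac2{\sqrt{\pi\sin\vartheta}}\cos\Big(\big(n+\tfrac12\big)\vartheta-\frac\pi4\Big)+O(1/n).$$

For fixed $z$, and uniformly in the $\alpha$ considered, it gives

$$U_\alpha Z_n(\gamma(z/n))=b\cos(\phi+\omega z)+o(1),$$

where $b\in[1,3]$ and $\phi$ do not depend on $z$. By (5.4) the components of $R^{(r)}(\alpha)$ are then at most 7 in modulus for large $n$, a bound independent of $h$.

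We can therefore fix $h$, and then $n>n_0$, so that for all $r$ and all these $\alpha$ the number $w^{(r)}\cdot R^{(r)}(\alpha)$ differs by at most 1 from

$$-2b\sin(\omega/2)\sum_{j\le r}a_j\sin(\phi+k_jh\omega+\delta_j\omega).$$

We also take $n$ so large that the gradient of $p$ is non-zero at all the $y_j^\pm$. As $2\sin(1/8)>1/5$, Lemma 5 yields

$$\max_r|w^{(r)}\cdot R^{(r)}(\alpha)|\ge B/5-1. \tag{5.6}$$

IV – *Displacement from the curve.* For small $\varepsilon$ there are points $y_j^\pm(\varepsilon)$, tending to $y_j^\pm$ as $\varepsilon\to0$, at which $p$ takes the values $\varepsilon g_j^\pm$. We append them to the list, pair by pair. For $T=T^0+\varepsilon Z_n$ we have $F_L=Y$ and

$$U_\alpha T(y)-\sum_i\lambda_i(y)\,U_\alpha T(x_i)=p(y)Y(\alpha)+\varepsilon R_y(\alpha).$$

Thus the range of $\Pi_{q+2r}$ is spanned by the $U_\alpha T(x_i)$ and by the functions $g_j^\pm Y+R_{y_j^\pm(\varepsilon)}$, $j\le r$.

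As $\varepsilon\to0$, these converge uniformly to the $U_\alpha T^0(x_i)$ and to the components of $g^{(r)}Y+R^{(r)}$. The functions $R_y$ belong to the degree $n>n_0$. The second group is therefore orthogonal to the first, and its Gram matrix is $\Sigma_r+g^{(r)}g^{(r)t}$. The limit system is thus linearly independent, and the covariance matrix is non-singular for small $\varepsilon$.

Computing the projection of $Y$ on the limit system and using (1.4), we obtain, uniformly in $\alpha$,

$$\lim_{\varepsilon\to0}L(S_{q+2r}U_\alpha T)=\frac{(w^{(r)}\cdot g^{(r)})\,Y(\alpha)+w^{(r)}\cdot R^{(r)}(\alpha)}{1+w^{(r)}\cdot g^{(r)}} .$$

Now (5.2) follows from (5.3), (5.5) and (5.6). q.e.d.

Repeating this step we arrive at the last result.

**Theorem (5.I)** — *Let $\varepsilon_n>0$ be arbitrary. There are a zonal potential $T=\sum\sigma_nZ_n$, with $0<\sigma_n\le\varepsilon_n$, and a dense sequence of distinct points of $\sigma$ such that, for collocation from the values at these points with the empirical covariance of $T$,*

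$$\sup_N|S_NU_\alpha T|_r=\infty\qquad\text{for every }\alpha\in G\text{ and every }r\ge1 .$$

*For $\varepsilon_n=1/n!$ the potential is harmonic in $\mathbb R^3\setminus\{0\}$.*

*Proof.* We start from the zero function and the empty list. At stage $s=1,2,\dots$ we construct a finite zonal sum $T^{(s)}$ and a list $X_s$ extending $X_{s-1}$. Let $\mathbf i$ be the coordinate vector whose index is congruent to $s$ modulo 3.

Append to $X_{s-1}$ the $s$-th point of a fixed dense sequence, unless it is already present. Then append a new point $Q\perp\mathbf i$, and put $\mathbf j=Q\times\mathbf i$.

The evaluations at the listed points and the derivatives $\partial_{\mathbf i},\partial_{\mathbf j}$ at $Q$ are independent on the span of the $\mathcal H_n$, $n\ge2$. Indeed, a distribution annihilating this span is a polynomial of degree at most 1, and so it vanishes if its support is finite. These functionals are therefore independent on $V=\mathcal H_2\oplus\dots\oplus\mathcal H_{n_0}$ for some $n_0$ larger than $s$ and than the degree of $T^{(s-1)}$.

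Complete them to a basis of the dual of $V$ by appending further point evaluations. Then replace $\partial_{\mathbf i}$ with a difference quotient between $Q$ and a nearby point $Q'$ in the direction $\mathbf i$, and append $Q'$. For $Q'$ close to $Q$ we still have a basis.

The list now consists of $\dim V-1$ points with independent evaluations. The element $p$ of the dual basis belonging to $\partial_{\mathbf j}$ vanishes at all of them. Moreover $\partial_{\mathbf j}p(Q)=1$, and $\partial_{\mathbf i}p(Q)\to0$ as $Q'\to Q$. We can thus arrange that the tangent $\mathbf t$ to $p=0$ satisfies $|\mathbf t-\mathbf i|\le1/4$.

Give small positive values to the vanishing coefficients of $T^{(s-1)}$ up to degree $n_0$, and apply Lemma 6. We obtain $X_s$ and $T^{(s)}$, the latter as close to $T^{(s-1)}$ in $H_K$ as we wish and with coefficients at most $\varepsilon_n$. For $T=T^{(s)}$ the covariance matrix on $X_s$ is non-singular, and

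$$\max_{N\le\#X_s}|S_NU_\alpha T|_s>s\qquad\text{whenever }|\alpha\mathbf i_3\cdot\mathbf i|\ge1/2. \tag{5.7}$$

Where this matrix is non-singular, $S_NU_\alpha T$ depends continuously on $(T,\alpha)\in H_K\times G$, the operator $S_N$ being formed from the covariance of $T$. By compactness, (5.7) persists in a closed ball about $T^{(s)}$ of some radius $\eta_s\in(0,1]$. At each later stage $s'$ we make the change in the potential smaller than $2^{-s'}\min_{s<s'}\eta_s$.

The limit $T\in H_K$ then satisfies (5.7) for all $s$. Its coefficients are all positive, since a positive coefficient is never changed, and the union of the lists is dense. Every unit vector $\alpha\mathbf i_3$ has a coordinate of modulus at least $1/2$, so for each $\alpha$ the inequality (5.7) holds for infinitely many $s$. Finally $|f|_r\ge|f|_s$ for $s\ge r$. q.e.d.

REMARK 3 — The observations of Theorem (5.I) are complete, so the mean square error tends to zero by (1.5), although no orientation gives convergence. If we keep the points and the degree variances and draw the phases at random, the covariance function and all the predicted errors stay the same. By Theorems (3.I) and (4.I), we then have with probability one convergence in almost every orientation. Hence the covariance function and the network together do not determine whether collocation converges for almost every orientation.

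Two limitations should be noted. The network of Theorem (5.I) is strongly clustered, and the theorem says nothing about regular grids. Also, Theorem (3.I) is probabilistic, and we do not know an explicit sequence of phases with $\kappa(\theta)<\infty$.

## REFERENCES

J. BOURGAIN, *Bounded orthogonal systems and the Λ(p)-set problem*. Acta Math., Vol. 162, pp. 227-245, 1989.

T. BRAILOVSKAYA and R. VAN HANDEL, *Universality and sharp matrix concentration inequalities*. Geom. Funct. Anal., Vol. 34, 2024; arXiv:2201.05142.

M. CHRIST and A. KISELEV, *Maximal functions associated to filtrations*. J. Funct. Anal., Vol. 179, pp. 409-425, 2001.

I. CSISZÁR, *I-divergence geometry of probability distributions and minimization problems*. Ann. Probab., Vol. 3, pp. 146-158, 1975.

T. GILLES and H. FÜHR, *Sparse recovery from group orbits*. arXiv:2507.19274, 2025.

F. KRAHMER, S. MENDELSON and H. RAUHUT, *Suprema of chaos processes and the restricted isometry property*. Comm. Pure Appl. Math., Vol. 67, pp. 1877-1904, 2014.

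T. KRARUP, *A Contribution to the Mathematical Foundation of Physical Geodesy*. Geodaetisk Instituts Meddelelse No. 44, København, 1969.

M. LEDOUX, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

A.M. OLEVSKII, *Fourier Series with Respect to General Orthogonal Systems*. Springer, 1975.

J.F. PRICE, *Non ci sono insiemi infiniti di tipo Λ(p) per SU(2)*. Boll. Un. Mat. Ital. (4), Vol. 4, 1971.

F. SANSÒ and C.C. TSCHERNING, *Notes on Convergence in Collocation Theory*. Boll. di Geod. e S.A., Vol. 39, N. 3, 1980.

F. SANSÒ and G. VENUTI, *The convergence problem of collocation solutions in the framework of the stochastic interpretation*. J. Geodesy, Vol. 85, pp. 51-63, 2011.

G. SZEGŐ, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

M. TALAGRAND, *Sections of smooth convex bodies via majorizing measures*. Acta Math., Vol. 175, pp. 273-300, 1995.

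J.A. TROPP, *User-friendly tail bounds for sums of random matrices*. Found. Comput. Math., Vol. 12, pp. 389-434, 2012.

C.C. TSCHERNING, *A note on the Choice of Norm when using Collocation for the Computation of Approximations to the Anomalous Potential*. Bulletin Géodésique, Vol. 51, pp. 137-147, 1977.

C.C. TSCHERNING, *On the Convergence of Least Squares Collocation*. Boll. di Geod. e S.A., N. 2-3, 1978.

R. VAN HANDEL, *Chaining, interpolation, and convexity*. J. Eur. Math. Soc., Vol. 20, pp. 2413-2435, 2018.

Y. YANG and A. BARRON, *Information-theoretic determination of minimax rates of convergence*. Ann. Statist., Vol. 27, pp. 1564-1599, 1999.
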